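# A Gibbs sampler with logarithmic relaxation time for cobin and other self-concordant regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data augmentation reduces Bayesian regression to repeated normal draws, but the resulting chain can be arbitrarily slow on unfavorable data. We introduce a local Gaussian augmentation for canonical generalized linear models with log-concave response densities, including continuous binomial (cobin) regression, with fixed dispersion and a normal prior. For $n$ observations and $\delta\in(0,1/2)$, the Gibbs sampler has relaxation time $O\{\log(n/\delta)\}$. The implied constant is absolute: it does not involve the responses, the design, the prior or the number $p$ of coefficients. The coefficients are drawn by rejection from a normal law, and at stationarity the first proposal is accepted with probability at least $1-\delta$. A version with exactly one normal draw per cycle mixes in polylogarithmically many cycles from a warm start. Given the posterior mode, a first approximate sample costs $\sqrt p$ cycles up to logarithmic factors. In contrast, on a boundary-concentrated cobin example, every two-block sampler with an exactly normal coefficient update has relaxation time at least $n/84$.

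*Keywords: Bayesian computation; Boundary-concentrated data; Data augmentation; Self-concordance; Spectral gap.*

## 1 Introduction

Proportions close to zero are common in applications, from the cover of a rare species to the share of a minor expenditure. Lee, Dahl, Ovaskainen and Dunson (2025) proposed cobin regression as a generalized linear model (GLM) for continuous proportions. They fit it by Kolmogorov-Gamma augmentation, a relative of the Pólya-Gamma scheme (Polson et al., 2013). Each cycle updates all fixed and random effects with one multivariate normal draw.

However, Lee et al. (2025) observed poor mixing when the responses concentrate near a boundary, and they left its repair as an open problem. A similar failure occurs for imbalanced binary data (Johndrow et al., 2019), where calibration and parameter expansion have been proposed as remedies (Duan et al., 2018; Zens et al., 2024). Quantitative guarantees for the standard binary samplers also depend on the design and prior (H. Lee and Zhang, 2024). For example, the probit bound of Ascolani and Zanella (2025) grows with the largest eigenvalue of $XQ^{-1}X^\top$, where $X$ is the design matrix and $Q$ the prior precision.

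Samplers that follow the local curvature can avoid such dependence. In continuous time, the Newton–Langevin diffusion converges at a universal rate (Chewi et al., 2020). Discrete relatives include weighted least squares proposals (Gamerman, 1997), Riemannian Hamiltonian Monte Carlo (Y. T. Lee and Vempala, 2018) and Dikin walks (Kook and Vempala, 2024). The condition-free bounds that we know for such chains require a number of steps growing as a power of $p$, even from a warm start. Polylogarithmic bounds are available for well-conditioned posteriors with incoherent designs (Y. T. Lee, Song and Vempala, 2018).

This article shows that, for cobin regression, the rate of the diffusion can be attained up to a factor of order $\log n$, with the linear algebra of a conjugate sampler. The relevant property of the cobin likelihood is self-concordance, which the logistic likelihood lacks. We write any self-concordant likelihood as a mixture of normal kernels, each multiplied by a correction that is exponentially close to one on a local window. The corrections are so small that their product over all observations is nearly one, whatever the dimension. They cannot be omitted, since we also prove that exact conjugacy forces slow mixing.

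Section 2 describes the models and the lower bound. Section 3 presents the augmentation and its guarantees, of which Theorems 2 and 3 are the main ones. Proofs are in the appendices.

## 2 Cobin and self-concordant regression models

### 2.1 Self-concordant likelihoods

**Definition 1.** A $C^3$ function $U$ on an open interval $I$ is *self-concordant* if $U''>0$, $|U'''|\le 2(U'')^{3/2}$, and $U\to\infty$ at each finite endpoint of $I$. We set $U=\infty$ outside $I$.

We consider posteriors on $\mathbb R^p$ of the form

$$
\pi(\beta)\propto\exp\Big\{-\tfrac12\beta^\top Q\beta+b^\top\beta-\sum_{i=1}^nU_i(x_i^\top\beta)\Big\}. \tag{1}
$$

Throughout, each $U_i$ is self-concordant, $Q\succeq0$, $Q+X^\top X\succ0$, and $\pi$ is proper. Flat priors are allowed, and so is $p>n$. The next statement is essentially due to Bubeck and Eldan (2015).

**Proposition 1.** *Let $B(\theta)=\log\int e^{\theta y}h(y)\,dy$, where $h$ is log-concave and $B$ is finite at some point. Then $\lambda\{B(\theta)-y\theta\}$ is self-concordant on $\{B<\infty\}$ for all real $\lambda\ge1$ and $y$.*

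Cobin regression with its canonical link is the case $h=1_{[0,1]}$, for which $B(\theta)=\log\{(e^\theta-1)/\theta\}$ and $\lambda^{-1}$ is the dispersion. Taking $h=1_{(0,\infty)}$ gives canonical gamma regression with shape $\lambda\ge1$. Truncated normal regression with known scale is also covered.

### 2.2 Exact conjugacy and boundary-concentrated data

A two-block Gibbs sampler alternates between $\beta$ and a latent variable $\zeta$. Its $\beta$-chain is reversible with nonnegative spectrum, and has spectral gap

$$
\operatorname{gap}=\inf_f\frac{E[\operatorname{var}\{f(\beta)\mid\zeta\}]}{\operatorname{var}_\pi f},
$$

where $f$ ranges over nonconstant functions in $L^2(\pi)$. The *relaxation time* is $1/\operatorname{gap}$.

**Proposition 2.** *Consider intercept-only cobin regression with a flat prior, $n\lambda\ge2$, and mean response $\bar y\in(0,1/4]$. Every two-block Gibbs sampler in which $\beta\mid\zeta$ is a nondegenerate normal law has $\operatorname{gap}\le84\bar y$.*

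In the example of Lee et al. (2025), $\bar y=1/n$. For $n\ge4$, the Kolmogorov-Gamma sampler therefore has relaxation time at least $n/84$, as does every other exactly normal augmentation.

## 3 Inference with local Gaussian augmentation

### 3.1 Latent variables and integral identity

Fix a tuning parameter $L>0$, and put

$$
\eta=e^{-L/16},\qquad \chi(\xi)=\big(1-\eta e^{L\xi^2/4}\big)_+^2,\qquad k(\xi)=c^{-1}e^{-L\xi^2/2}\chi(\xi),
$$

where $c$ normalizes $k$. Thus $k$ is an $N(0,1/L)$ density tapered to vanish for $|\xi|\ge1/2$.

For a self-concordant $U$, define the local scale $\sigma=(U'')^{-1/2}$. For $z\in I$ and $|w|\le1/2$, let

$$
V_z(w)=U\{z+\sigma(z)w\}-U(z)-U'(z)\sigma(z)w-\log\{1+\sigma'(z)w\}.
$$

Extend $V_z$ to $\mathbb R$ along its tangent lines at $\pm1/2$.

**Definition 2.** Given $\theta\in I$, the *local Gaussian latent variable* $\zeta=(z,u,\omega)$ is generated in three stages.

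1. Draw $\xi\sim k$, and let $z\in I$ solve $z+\xi\sigma(z)=\theta$.
2. Draw $u$ from the density
$$
\tfrac18\{16-V_z'(u)^2+V_z''(u)\}\exp\{V_z(\xi)-V_z(u)-4|u-\xi|\}. \tag{2}
$$
3. With $v=\xi-u$ and $s=(v^2+\eta^4)^{1/2}$, draw $\omega$ from the inverse Gaussian law with mean $4/s$ and shape $16$.

Section S.1 shows that these stages are well defined. We write $p(\zeta\mid\theta)$ for their joint density. When $\zeta$ is held fixed, we regard $\xi=(\theta-z)/\sigma(z)$, $v$ and $s$ as functions of $\theta$.

**Theorem 1.** *Define*

$$
\kappa=\frac{L+\omega}{\sigma(z)^2},\qquad a=\kappa z-U'(z)+\frac{\omega u}{\sigma(z)},\qquad \rho_\zeta(\theta)=\chi(\xi)\,e^{-4(|v|+\eta^2-s)}. \tag{3}
$$

*Then $0\le\rho_\zeta\le1$, $\rho_\zeta$ vanishes outside $I$, and there is a function $m(\zeta)\ge0$ such that*

$$
e^{-U(\theta)}p(\zeta\mid\theta)=m(\zeta)\,e^{a\theta-\kappa\theta^2/2}\rho_\zeta(\theta),\qquad\theta\in I.
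$$

*In particular, $e^{-U(\theta)}=\int e^{a\theta-\kappa\theta^2/2}\rho_\zeta(\theta)m(\zeta)\,d\zeta$ for all real $\theta$.*

The first stage adds noise to a linear predictor on its local scale. It is a position-dependent analogue of the auxiliary variables of Titsias and Papaspiliopoulos (2018) and Y. T. Lee, Shen and Tian (2021). It leaves the non-normal factor $e^{-V_z(\xi)}$, whose effect would accumulate with the dimension if it were treated by rejection. The second stage removes this factor exactly, by classical Laplace deconvolution. The third is a smoothed form of the normal scale mixture for the Laplace kernel (Andrews and Mallows, 1974; Park and Casella, 2008). The smoothing keeps the Fisher information of $\zeta$ finite. Auxiliary variables leading to truncated normal updates in GLMs go back at least to Damien et al. (1999).

### 3.2 Local Gaussian augmentation and blocked Gibbs sampler

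By Theorem 1, the law of $\beta$ given $\zeta_1,\dots,\zeta_n$ is a normal law reweighted by a function with values in $[0,1]$. It can therefore be sampled exactly by rejection.

> **Algorithm 1.** A cycle of the local Gaussian sampler for (1).
>
> 1. Independently for each $i$, draw $\zeta_i$ from Definition 2 with $U=U_i$ and $\theta=x_i^\top\beta$. Compute $\kappa_i$ and $a_i$ from (3).
> 2. Set $\Lambda=Q+X^\top\operatorname{diag}(\kappa_1,\dots,\kappa_n)X$ and $a=(a_1,\dots,a_n)^\top$.
> 3. Propose $\beta'\sim N_p\{\Lambda^{-1}(b+X^\top a),\Lambda^{-1}\}$, and accept it with probability $\prod_i\rho_{\zeta_i}(x_i^\top\beta')$. Repeat this step until a proposal is accepted.

The matrix $\Lambda$ has the same form, and hence the same sparsity pattern, as in the Kolmogorov-Gamma sampler.

**Theorem 2.** *For every posterior (1) and every $L\ge64$, Algorithm 1 satisfies*

$$
\operatorname{gap}\ge\frac1{1+12L}.
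$$

**Theorem 3.** *For every posterior (1) and every $L\ge64$, if the current state has law $\pi$, then the first proposal in step 3 is rejected with probability at most $ne^{-L/32}$.*

With $L=\max\{64,\,32\log(n/\delta)\}$, the relaxation time is $O\{\log(n/\delta)\}$ for $\delta<1/2$, and a stationary cycle uses one normal draw with probability at least $1-\delta$. Theorem 2 also bounds the asymptotic variance of the Monte Carlo average of any $f\in L^2(\pi)$ by $(1+24L)\operatorname{var}_\pi f$. These statements cover collinear designs, extreme leverage, diffuse or conflicting priors, and responses arbitrarily close to the boundary.

The proof of Theorem 2 compares the Fisher information of the latent variables with the posterior Hessian, and then applies the Brascamp–Lieb inequality. Andrieu and Power (2026) use an information bound in the same way to pass from Poincaré inequalities to Markov chains. For Theorem 3, we never need to locate the mean of the proposal. We bound the rejection probability by an expectation under the joint law of $\beta$ and the latent variables, under which the $\xi_i$ are independent with density $k$.

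### 3.3 Fixed cost per cycle and initialization

Theorem 3 does not bound the mean number of proposals, and step 3 may be slow from a poor initial state. The *single-draw version* of Algorithm 1 makes one proposal and keeps the current $\beta$ if it is rejected.

**Theorem 4.** *The single-draw version is reversible with respect to $\pi$. There is an absolute constant $C$ such that the following hold for every posterior (1) and every $\varepsilon\in(0,1/2)$.*

*(a) Suppose the initial law $\mu$ satisfies $\|d\mu/d\pi\|_{L^2(\pi)}\le M$, and let $L=C\log(2nM/\varepsilon)$. After $\lceil13L\log(2M/\varepsilon)\rceil$ cycles, the law of the chain is within $\varepsilon$ of $\pi$ in total variation.*

*(b) Given the posterior mode, a draw within $\varepsilon$ of $\pi$ in total variation can be obtained from one initial normal draw and $O\{\sqrt p\log^3(2np/\varepsilon)\}$ single-draw cycles applied to powers of $\pi$. The implied constant is absolute.*

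Part (b) uses an annealing schedule of the kind in Kalai and Vempala (2006). The cost of finding the mode is not included.

### 3.4 Sampling the latent variables

Let $L\ge64$. To draw $\xi$, propose from $N(0,1/L)$ and accept with probability $\chi(\xi)$, which succeeds with probability at least $0.948$. The point $z$ is the fixed point of $z\mapsto\theta-\xi\sigma(z)$, a scalar map with Lipschitz constant at most $1/2$. We treat this equation as solved exactly. The density (2) is at most $3e^{-|u-\xi|}$, so rejection from a Laplace proposal takes six trials on average. None of these bounds depends on $\theta$ or $\lambda$.

### 3.5 Hierarchical and multivariate extensions

Normal random effects, including spatial ones, are covered by appending them to $\beta$. Unknown dispersions and variance components can be updated in separate steps, after the $\zeta_i$ are discarded. This includes the observation-specific $\lambda_i$ in the micobin model of Lee et al. (2025). The guarantees then concern the update of $\beta$ given those parameters, and not the mixing of the larger chain.

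The construction also extends to vector responses of fixed dimension.

**Theorem 5.** *In (1), replace $U_i(x_i^\top\beta)$ by $B_i(X_i\beta)-y_i^\top X_i\beta$, where $X_i\in\mathbb R^{d\times p}$ and $B_i$ is the cumulant function of a log-concave density on $\mathbb R^d$. There are constants $C_d,c_d>0$, depending only on $d$, with the following property. For every $L\ge C_d$ there is a two-block Gibbs sampler with $\operatorname{gap}\ge1/(C_dL)$, in which $\beta$ is drawn by rejection from a normal law. At stationarity, the first proposal is rejected with probability at most $ne^{-c_dL}$.*

The uniform density on a simplex generates the continuous categorical family (Gordon-Rodriguez et al., 2020), and its convolution powers are log-concave. Theorem 5 thus applies to the natural version of cobin regression for compositional data.

## 4 Discussion

Slow mixing at the boundary is unavoidable for exactly normal augmentations of cobin regression. Allowing a rare rejection removes it, together with all dependence on the design, the prior and the number of coefficients.

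The results are theoretical, and the constants have not been optimized. On well-behaved data, the Kolmogorov-Gamma sampler will likely be faster. The two samplers can be alternated, because composing Algorithm 1 with a $\pi$-invariant kernel preserves its $L^2$ contraction bound.

We have not proved a uniform spectral gap for the single-draw version, and we do not know whether the factor $\sqrt p$ in its initialization is needed. Logistic and Poisson likelihoods are not self-concordant, so they lie outside these results.

## References

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *J. R. Stat. Soc. B*, 36.

Andrieu, C. and Power, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

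Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.

Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*; arXiv:1412.1587.

Chewi, S., Le Gouic, T., Lu, C., Maunu, T., Rigollet, P. and Stromme, A. (2020). Exponential ergodicity of mirror-Langevin diffusions. *NeurIPS*.

Damien, P., Wakefield, J. and Walker, S. (1999). Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. *J. R. Stat. Soc. B*, 61.

Duan, L. L., Johndrow, J. E. and Dunson, D. B. (2018). Scaling up data augmentation MCMC via calibration. *J. Mach. Learn. Res.*, 19.

Gamerman, D. (1997). Sampling from the posterior distribution in generalized linear mixed models. *Stat. Comput.*, 7.

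Gordon-Rodriguez, E., Loaiza-Ganem, G. and Cunningham, J. P. (2020). The continuous categorical: a novel simplex-valued exponential family. *ICML*.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.*, 114.

Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. *Math. Oper. Res.*, 31.

Kook, Y. and Vempala, S. S. (2024). Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. *COLT*.

Lee, C. J., Dahl, B. K., Ovaskainen, O. and Dunson, D. B. (2025). Scalable and robust regression models for continuous proportional data. arXiv:2504.15269.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

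Lee, Y. T., Song, Z. and Vempala, S. S. (2018). Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.

Lee, Y. T. and Vempala, S. S. (2018). Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. *STOC*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Park, T. and Casella, G. (2008). The Bayesian lasso. *J. Amer. Statist. Assoc.*, 103.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *J. Amer. Statist. Assoc.*, 108.

Titsias, M. K. and Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. *J. R. Stat. Soc. B*, 80.

Zens, G., Frühwirth-Schnatter, S. and Wagner, H. (2024). Ultimate Pólya Gamma samplers: efficient MCMC for possibly imbalanced binary and categorical data. *J. Amer. Statist. Assoc.*, 119.

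# Appendices

Section S.1 establishes the estimates for a single observation. Section S.2 proves the statements of the main text.

## S.1 Properties of the latent variables

**Lemma S.1.** *For $\theta\in I$ and $|\xi|\le1/2$, the equation $z+\xi\sigma(z)=\theta$ has a unique solution $z\in I$, and $\sigma(z)^{-2}\le\frac94U''(\theta)$. The first stage of Definition 2 has density*

$$
p(z\mid\theta)=k(\xi)\,\frac{1+\xi\sigma'(z)}{\sigma(z)},\qquad\xi=\frac{\theta-z}{\sigma(z)}. \tag{S.1}
$$

*For every $z\in I$, we have $z\pm\sigma(z)/2\in I$, $|V_z'|\le3$, and $0\le V_z''\le8$ away from $\pm1/2$.*

*Proof.* Self-concordance gives $|\sigma'|\le1$. At a finite endpoint of $I$, the Lipschitz function $\sigma$ has a limit. This limit is zero, since otherwise $U''$, and hence $U$, would stay bounded there. Thus $\sigma(z)$ is at most the distance from $z$ to any finite endpoint.

The map $z\mapsto z+\xi\sigma(z)$ has derivative in $[1/2,3/2]$ and tends to each endpoint of $I$ as $z$ does. It is therefore a bijection of $I$. At the solution, $\sigma(\theta)\le\sigma(z)+|\theta-z|\le\frac32\sigma(z)$.

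For fixed $\theta$, it follows that $z\mapsto\xi$ is a bijection from $\{z\in I:|\theta-z|<\sigma(z)/2\}$ onto $(-1/2,1/2)$. Its derivative is $-\{1+\xi\sigma'(z)\}/\sigma(z)$, which gives (S.1).

Write $V_z(w)=D(w)-\log\{1+\sigma'(z)w\}$ for $|w|\le1/2$. Then $D'(0)=0$ and

$$
0<D''(w)=\frac{\sigma(z)^2}{\sigma\{z+\sigma(z)w\}^2}\le(1-|w|)^{-2}\le4.
$$

Integrating the bound $(1-|w|)^{-2}$ gives $|D'|\le1$. The term $-\log\{1+\sigma'(z)w\}$ has first derivative at most $2$ in absolute value and second derivative in $[0,4]$. The tangent extension preserves the resulting bounds. ∎

**Lemma S.2.** *The function (2) is a probability density bounded by $3e^{-|u-\xi|}$. Under it, $E\operatorname{sgn}(\xi-u)=V_z'(\xi)/4$.*

*Proof.* Nonnegativity and the bound follow from Lemma S.1. Let $e(u)$ be the exponential factor in (2). An antiderivative of (2) is $\{4+V_z'(u)\}e(u)/8$ on $u<\xi$, and $-\{4-V_z'(u)\}e(u)/8$ on $u>\xi$. The two half-lines therefore have masses $\{4+V_z'(\xi)\}/8$ and $\{4-V_z'(\xi)\}/8$. ∎

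For the rest of this section, let $L\ge64$, so that $\eta\le e^{-4}$. All expectations are conditional on $\theta$. Write $k=\psi^2/c$, where $\psi=(e^{-L\xi^2/4}-\eta)_+$. Since $\psi^2\ge e^{-L\xi^2/2}-2\eta e^{-L\xi^2/4}$ on $\mathbb R$,

$$
c\ge(1-2\sqrt2\,\eta)\sqrt{2\pi/L}\ge0.948\sqrt{2\pi/L}. \tag{S.2}
$$

The density of the third stage is

$$
\frac4{\sqrt{2\pi}}\,\omega^{-3/2}\exp\{4s-\omega s^2/2-8/\omega\}. \tag{S.3}
$$

**Lemma S.3.** *For each $\zeta$, the function $\theta\mapsto p(\zeta\mid\theta)^{1/2}$ is locally Lipschitz on $I$. Moreover,*

$$
4\int\{\partial_\theta\,p(\zeta\mid\theta)^{1/2}\}^2\,d\zeta\le12L\,U''(\theta).
$$

*Proof.* The first claim follows from (S.1), (2) and (S.3), because $\psi$ is Lipschitz and $1+\xi\sigma'(z)\ge1/2$ on its support. The integral is the second moment of the score $(S_1+S_2+S_3)/\sigma(z)$, where

$$
S_1=\frac{k'(\xi)}{k(\xi)}+\frac{\sigma'(z)}{1+\xi\sigma'(z)},\qquad S_2=V_z'(\xi)-4\operatorname{sgn}v,\qquad S_3=v\Big(\frac4s-\omega\Big).
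$$

By Lemma S.2, $E(S_2\mid z)=0$. Also $E(S_3\mid z,u)=0$, so the three terms are orthogonal.

By (S.2),

$$
E(k'/k)^2=\frac4c\int(\psi')^2\le\frac{L\sqrt{2\pi/L}}c\le1.06L.
$$

Hence $ES_1^2\le(\sqrt{1.06L}+2)^2$. Next, $E(S_2^2\mid z)=16-V_z'(\xi)^2\le16$.

The variance of (S.3) is $4/s^3$, so $E(S_3^2\mid z,u)\le4/s$. The density bound in Lemma S.2 gives

$$
ES_3^2\le24\int_0^\infty\frac{e^{-v}\,dv}{(v^2+\eta^4)^{1/2}}\le24\{\operatorname{arsinh}(\eta^{-2})+e^{-1}\}\le3L+26.
$$

The three bounds sum to at most $4.06L+4.12\sqrt L+46\le16L/3$. Finally, $\sigma(z)^{-2}\le\frac94U''(\theta)$. ∎

**Lemma S.4.** *Let $\tau=\partial_\xi\log\rho_\zeta$, with $\zeta$ held fixed in the derivative. Then*

$$
E(1-\rho_\zeta)\le3.1\eta,\qquad E\tau^2\le\eta^2L^{5/2}/12.
$$

*Proof.* Since $s\ge|v|$, we have $1-\rho_\zeta\le2\eta e^{L\xi^2/4}+4\eta^2$. Its mean is at most $2\eta\sqrt{4\pi/L}/c+4\eta^2\le3.1\eta$.

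Next, $\tau=\chi'/\chi-4(\operatorname{sgn}v-v/s)$. Direct differentiation and (S.2) give

$$
E(\chi'/\chi)^2=\frac{\eta^2L^2}c\int_{-1/2}^{1/2}\xi^2\,d\xi\le\frac{\eta^2L^{5/2}}{28}.
$$

The density of $v$ is at most $3$, so

$$
16E(\operatorname{sgn}v-v/s)^2\le96\int_0^\infty(1-v/s)\,dv=96\eta^2.
$$

Thus $E\tau^2\le2\eta^2(L^{5/2}/28+96)\le\eta^2L^{5/2}/12$. ∎

## S.2 Proofs

We use the Brascamp–Lieb inequality in the following form (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Let $\nu\propto e^{-F}$ be a probability density on an open convex set, with $F\in C^2$ and $\nabla^2F\succ0$. Every bounded locally Lipschitz $f$ satisfies

$$
\operatorname{var}_\nu f\le E_\nu\{\nabla f^\top(\nabla^2F)^{-1}\nabla f\}. \tag{S.4}
$$

### S.2.1 Proof of Theorem 1

The bounds on $\rho_\zeta$ follow from $s\le|v|+\eta^2$ and $0\le\chi\le1$. Its support lies in $I$ by Lemma S.1. If $|\xi|\ge1/2$, both sides of the identity vanish. Otherwise, the definition of $V_z$ gives

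$$
e^{-U(\theta)}\{1+\xi\sigma'(z)\}e^{V_z(\xi)}=e^{-U(z)-U'(z)\sigma(z)\xi}.
$$

Multiply $e^{-U(\theta)}$ by (S.1), (2) and (S.3). Up to a factor depending only on $\zeta$, the product is

$$
\exp\{-U'(z)\sigma(z)\xi-L\xi^2/2-\omega(\xi-u)^2/2\}\;\chi(\xi)\,e^{-4|v|+4s}.
$$

Substituting $\xi=(\theta-z)/\sigma(z)$ gives the coefficients in (3). Integrating over $\zeta$ gives the last assertion. ∎

### S.2.2 Proof of Theorem 2

Write $\zeta=(\zeta_1,\dots,\zeta_n)$, and let

$$
H(\beta)=Q+\sum_iU_i''(x_i^\top\beta)\,x_ix_i^\top
$$

be the Hessian of $-\log\pi$. Let $d_H(\beta,\beta')$ be the $L^2(d\zeta)$ distance between $p(\zeta\mid\beta)^{1/2}$ and $p(\zeta\mid\beta')^{1/2}$.

By Lemma S.3 and Minkowski's inequality, the corresponding distance for observation $i$ is at most the integral of $(3LU_i'')^{1/2}$ between $x_i^\top\beta$ and $x_i^\top\beta'$. Squared Hellinger distance is subadditive over products. Hence, locally uniformly in $\beta$,

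$$
d_H(\beta,\beta+h)^2\le\{3L+o(1)\}\,h^\top H(\beta)h\qquad(h\to0).
$$

Take a bounded measurable $G(\zeta)$, and set $f(\beta)=E(G\mid\beta)$. Integrate $G-f(\beta)$ against the difference of the two densities, factored as a difference of squares. Cauchy–Schwarz gives

$$
|f(\beta+h)-f(\beta)|\le d_H(\beta,\beta+h)\Big[\operatorname{var}(G\mid\beta)^{1/2}+E\{(G-f(\beta))^2\mid\beta+h\}^{1/2}\Big].
$$

The bracket is bounded and tends to $2\operatorname{var}(G\mid\beta)^{1/2}$. Thus $f$ is locally Lipschitz. Wherever it is differentiable,

$$
(h^\top\nabla f)^2\le12L\operatorname{var}(G\mid\beta)\,h^\top Hh\qquad\text{for all }h.
$$

Taking $h=H^{-1}\nabla f$ and applying (S.4), we obtain

$$
\operatorname{var}_\pi f\le12L\,E\operatorname{var}(G\mid\beta)=12L(\operatorname{var}G-\operatorname{var}_\pi f).
$$

Bounded functions are dense in $L^2$. The operator $K:G\mapsto E(G\mid\beta)$ therefore has squared norm at most $12L/(1+12L)$ on centered functions. By Theorem 1, Algorithm 1 is the two-block Gibbs sampler, whose transition operator is $KK^*$. The bound follows. ∎

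### S.2.3 Proof of Theorem 3

Fix $\zeta$. Let $\gamma$ be the normal proposal law, $\rho(\beta)=\prod_i\rho_{\zeta_i}(x_i^\top\beta)$, and $\alpha=E_\gamma\rho$. Then $\alpha$ is the acceptance probability, and the full conditional of $\beta$ is $\pi_\zeta=\rho\gamma/\alpha$. Put

$$
J=E_{\pi_\zeta}\{(\nabla\log\rho)^\top\Lambda^{-1}\nabla\log\rho\}.
$$

The function $\sqrt\rho$ is bounded and Lipschitz. Applying (S.4) to it under $\gamma$ gives

$$
\alpha-(E_\gamma\sqrt\rho\,)^2\le\alpha J/4.
$$

The Hellinger affinity $\mathcal A=E_\gamma\sqrt{\rho/\alpha}$ of $\pi_\zeta$ and $\gamma$ thus satisfies $1-\mathcal A^2\le J/4$. Total variation distance is at most $(1-\mathcal A^2)^{1/2}$. Since $0\le\rho\le1$,

$$
1-\alpha=E_\gamma(1-\rho)\le E_{\pi_\zeta}(1-\rho)+\tfrac12\sqrt J. \tag{S.5}
$$

Let $A$ have rows $x_i^\top/\sigma_i(z_i)$. Then $\nabla\log\rho=A^\top(\tau_1,\dots,\tau_n)^\top$. Moreover $\Lambda\succeq LA^\top A$, which implies $A\Lambda^{-1}A^\top\preceq L^{-1}I_n$. Hence

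$$
J\le L^{-1}\sum_iE_{\pi_\zeta}\tau_i^2.
$$

Now average (S.5) over the stationary law of $\zeta$. Expectations under $\pi_\zeta$ become expectations under the joint law, which we evaluate by conditioning on $\beta$. Using $1-\rho\le\sum_i(1-\rho_{\zeta_i})$, Lemma S.4 and Jensen's inequality,

$$
E(1-\alpha)\le3.1n\eta+\tfrac12\big(n\eta^2L^{3/2}/12\big)^{1/2}\le n(3.1+0.15L^{3/4})e^{-L/16}.
$$

The function $(3.1+0.15L^{3/4})e^{-L/32}$ is below $0.9$ at $L=64$ and decreases thereafter. ∎

### S.2.4 Proof of Theorem 4

Given $\zeta$, the single-draw step returns an exact draw from $\pi_\zeta$ with probability $\alpha$, and otherwise stays put. Since $\alpha$ depends only on $\zeta$, this step is $\pi_\zeta$-reversible. Averaging over $\zeta$ gives $\pi$-reversibility.

**Part (a).** Couple the single-draw chain with Algorithm 1 until a first proposal is rejected. At every time, the law of Algorithm 1 has a density of $L^2(\pi)$ norm at most $M$. By Theorem 3 and Cauchy–Schwarz, its first proposal in any given cycle is rejected with probability at most $M\sqrt n\,e^{-L/64}$. By Theorem 2, the total variation error after $T$ cycles is therefore at most

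$$
Me^{-T/(13L)}+TM\sqrt n\,e^{-L/64}.
$$

For the stated $T$, the first term is at most $\varepsilon/2$. With $\ell=\log(2nM/\varepsilon)>1$, the second is at most $(\varepsilon/2)(13C\ell^2+1)e^{\ell-C\ell/64}$. This is at most $\varepsilon/2$ for a large absolute $C$.

**Part (b).** Let $\hat\beta$ be the mode and $F=-\log\pi+\log\pi(\hat\beta)$. For $t\ge1$, the law $\pi_t\propto e^{-tF}$ again has the form (1).

We first approximate $\pi_t$ for large $t$. Self-concordance is preserved by sums and affine substitutions, so it holds for $F$. With $r^2=h^\top H(\hat\beta)h<1$, the standard bounds (Nesterov, 2004, Section 4.1) are

$$
r-\log(1+r)\le F(\hat\beta+h)\le-r-\log(1-r).
$$

For $r\le1/2$, both bounds are within $r^3$ of $r^2/2$. Set

$$
R=16\{p+\log(1/\varepsilon)\}^{1/2},\qquad t_0=(16R^3/\varepsilon)^2,\qquad G(w)=t_0F\big[\hat\beta+\{t_0H(\hat\beta)\}^{-1/2}w\big].
$$

For $|w|\le R$, we have $\big|G(w)-|w|^2/2\big|\le\varepsilon/16$. For $|w|>R$, convexity then gives $G(w)\ge R|w|/4$, and $|w|^2/2$ obeys the same bound. Using $|w|\ge\|w\|_1/\sqrt p$,

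$$
\int_{|w|>R}e^{-R|w|/4}\,dw\le e^{-R^2/8}(16\sqrt p/R)^p\le\varepsilon/8.
$$

Consequently $\int|e^{-G(w)}-e^{-|w|^2/2}|\,dw\le(2\pi)^{p/2}\varepsilon/4$. The law $N_p[\hat\beta,\{t_0H(\hat\beta)\}^{-1}]$ is thus within $\varepsilon/4$ of $\pi_{t_0}$, and we start from it.

Let $t_j=\max\{1,t_0(1+p^{-1/2})^{-j}\}$. This sequence reaches one after $j_*=O\{\sqrt p\log(2p/\varepsilon)\}$ stages. Put $Z(t)=\int e^{-tF}$. The perspective $tF(\beta/t)$ is jointly convex in $(t,\beta)$, so Prékopa's theorem shows that $t^pZ(t)$ is log-concave. For $0\le q\le p^{-1/2}$, it follows that

$$
\Big\|\frac{d\pi_{t(1+q)}}{d\pi_t}\Big\|_{L^2(\pi_t)}^2=\frac{Z\{t(1+2q)\}Z(t)}{Z\{t(1+q)\}^2}\le\Big\{\frac{(1+q)^2}{1+2q}\Big\}^p\le e.
$$

At stage $j$, run the chain of part (a) for $\pi_{t_j}$, with $M=2$ and accuracy $\varepsilon/(2j_*)$. It carries $\pi_{t_{j-1}}$ to within that accuracy of $\pi_{t_j}$. Markov kernels contract total variation, so the errors add to less than $\varepsilon$. Each stage uses $O\{\log^2(2np/\varepsilon)\}$ cycles. ∎

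### S.2.5 Proof of Theorem 5

Here $C$ denotes constants depending only on $d$. Consider one observation, with $U(\theta)=B(\theta)-y^\top\theta$ and $\|h\|_z^2=h^\top\nabla^2U(z)h$.

The derivatives of $U$ of order at least two are cumulants of a log-concave law. By the reverse Hölder inequalities for such laws, the third and fourth derivatives at $z$ are bounded by $C$ in the norm $\|\cdot\|_z$. The proof of Proposition 1, applied to one-dimensional marginals, shows that $U$ is self-concordant on an open domain. Hence, if $\|\theta-z\|_z=q<1$, then $\theta$ is in the domain and

$$
(1-q)\|h\|_z\le\|h\|_\theta\le\|h\|_z/(1-q) \tag{S.6}
$$

(Nesterov, 2004, Section 4.1).

*First stage.* Let $S(z)=\nabla^2U(z)^{-1/2}$, and let $\dot S_h$ be its derivative in direction $h$. Differentiating $S^2=(\nabla^2U)^{-1}$ gives $S\dot S_h+\dot S_hS=-SWS$ for a matrix $W$ with $\|W\|\le C\|h\|_z$. In an eigenbasis of $S$, with eigenvalues $s_j$,

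$$
(S^{-1}\dot S_h)_{jl}=-W_{jl}\,s_l/(s_j+s_l).
$$

Thus $\|S^{-1}\dot S_h\|\le C\|h\|_z$.

Choose $r>0$ small, depending only on $d$, and let $|\xi|\le2r$. By this bound and (S.6), $z\mapsto\theta-S(z)\xi$ is a contraction of the ball $\|z-\theta\|_\theta\le1/2$ into itself. By (S.6), every fixed point lies in that ball. So $z+S(z)\xi=\theta$ has a unique solution.

Define $\chi$ and $k$ on $\mathbb R^d$ as before, with $|\xi|^2$ in place of $\xi^2$ and $\eta=e^{-Lr^2/4}$. If $\xi\sim k$, the solution has density

$$
k(\xi)\,\frac{\det\{I_d+\Gamma_z(\xi)\}}{\det S(z)},\qquad\Gamma_z(\xi)w=S^{-1}\dot S_{Sw}\,\xi.
$$

The matrix $\Gamma_z(\xi)$ is linear in $\xi$, with norm at most $C|\xi|\le1/2$.

*Second stage.* On $|w|\le2r$, the function

$$
U(z+Sw)-U(z)-\nabla U(z)^\top Sw-\log\det\{I_d+\Gamma_z(w)\}
$$

has $C^4$ norm at most $C$. Multiply it by a fixed smooth cutoff that equals one on $|w|\le r$ and is supported in $|w|<2r$. Call the result $V$, and put $g=e^{-V}$.

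For a large constant $A$ depending only on $d$, the function $\tilde g=(A-\Delta/2)^2g$ is positive and at most $C$. Two applications of the resolvent formula for the heat semigroup give

$$
g(\xi)=\int_0^\infty\!\!\int te^{-At}N_d(u;\xi,tI_d)\,\tilde g(u)\,du\,dt.
$$

Draw $(t,u)$ from this integrand divided by $g(\xi)$, and let $\zeta=(z,t,u)$. As a function of $\xi=S(z)^{-1}(\theta-z)$, the product $e^{-U(\theta)}p(\zeta\mid\theta)$ is proportional to

$$
\exp\{-\nabla U(z)^\top S\xi-L|\xi|^2/2-|\xi-u|^2/(2t)\}\,\chi(\xi).
$$

This is a normal kernel in $\theta$ with precision at least $LS^{-2}$, multiplied by $\rho_\zeta=\chi(\xi)$.

*Estimates.* For $L\ge C$, the argument for (S.2) gives $c\ge\frac12(2\pi/L)^{d/2}$. The first-stage score in $\xi$ therefore has second moment at most $CL$. The second-stage score is $(u-\xi)/t+\nabla V(\xi)$, with second moment at most

$$
C\int_0^\infty te^{-At}(1+d/t)\,dt\le C.
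$$

By (S.6), the Fisher information for $\theta$ is at most $CL\,\nabla^2U(\theta)$. Section S.2.2 now gives the spectral gap.

The calculations of Lemma S.4 give $E(1-\chi)\le C\eta$ and $E|\nabla\log\chi|^2\le C\eta^2L^{2+d/2}$. Section S.2.3, with blocks $S_i^{-1}X_i$ in place of the rows $x_i^\top/\sigma_i$, bounds the rejection probability by $CnL^{(2+d)/4}\eta$. This is at most $ne^{-Lr^2/8}$ for $L\ge C_d$. ∎

### S.2.6 Proof of Proposition 1

An integrable log-concave function has exponential tails, so $\{B<\infty\}$ is an open interval. By Fatou's lemma, $B\to\infty$ at its finite endpoints. The quantities $B''(\theta)$ and $B'''(\theta)$ are the second and third central moments of the log-concave density proportional to $e^{\theta y}h(y)$. Every centered log-concave variable satisfies $|EY^3|\le2(EY^2)^{3/2}$ (Bubeck and Eldan, 2015). Adding a linear function and multiplying by $\lambda\ge1$ preserve the inequality of Definition 1. ∎

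### S.2.7 Proof of Proposition 2

Write $N=n\lambda$, so that $\pi\propto e^{-F}$ with $F(\beta)=N\{B(\beta)-\bar y\beta\}$. Let $\Lambda$ be the precision of $\beta\mid\zeta$. The test function $f(\beta)=\beta$ gives $\operatorname{gap}\le E\Lambda^{-1}/\operatorname{var}\beta$.

*The numerator.* The mixture of the normal conditional densities equals $\pi$ almost everywhere. By Fatou's lemma, it is at most $\pi$ everywhere. For a normal density $\varphi$ with precision $\Lambda$,

$$
\{\varphi(\beta+h)\varphi(\beta-h)\}^{1/2}/\varphi(\beta)=e^{-\Lambda h^2/2}.
$$

The function $B_0(\theta)=B(\theta)-\theta/2$ is even and convex. Cauchy–Schwarz therefore gives, for almost every $\beta$ and all $h>0$,

$$
E(e^{-\Lambda h^2/2}\mid\beta)\le\frac{\{\pi(\beta+h)\pi(\beta-h)\}^{1/2}}{\pi(\beta)}\le e^{-N\{B_0(h)-B_0(\beta)\}}.
$$

We have $|\theta|/2-\log(1+|\theta|)\le B_0(\theta)\le|\theta|/2$. For $h\ge h_0=10+4|\beta|$, the right side is thus at most $e^{-Nh/8}$. For $h\le h_0$, Jensen's inequality and the bound at $h_0$ show that the left side is at most $e^{-Nh^2/(8h_0)}$. Since $\Lambda^{-1}=\int_0^\infty he^{-\Lambda h^2/2}\,dh$,

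$$
E(\Lambda^{-1}\mid\beta)\le\frac{4h_0}N+\frac{64}{N^2}\le\frac{72+16|\beta|}N.
$$

For $\beta<0$ we have $B'(\beta)\le1/|\beta|$, and for $\beta\ge0$ we have $B'(\beta)\ge1/2$. Hence $\beta\{B'(\beta)-\bar y\}\ge\bar y|\beta|-1$. Integration by parts gives $E(\beta F')=1$, so $E|\beta|\le3/(2\bar y)$. Therefore $E\Lambda^{-1}\le(72+24/\bar y)/N$.

*The denominator.* We have $B''\le(B')^2$. For $\beta\ge0$, this follows from $B''\le1/4$ and $B'\ge1/2$. For $\beta=-w<0$, it follows from

$$
(B')^2-B''=\frac{\coth(w/2)-2/w}{e^w-1}\ge0.
$$

Integration by parts gives $EF'=0$ and $E(F')^2=EF''$. Thus

$$
EB''\le E(B')^2=\bar y^2+EB''/N,
$$

so $EB''\le2\bar y^2$. Since $\operatorname{cov}(\beta,F')=1$, Cauchy–Schwarz gives $\operatorname{var}\beta\ge1/EF''\ge1/(2N\bar y^2)$.

Combining the two bounds, $\operatorname{gap}\le144\bar y^2+48\bar y\le84\bar y$. ∎
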